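# The lowest level rule for sub-modular flows needs Ω(n⁴) pushes however ties are broken

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst case of the lowest level push-relabel algorithm of Frasinaru and Olariu for sub-modular flows. We construct a feasible instance on a tree with $n$ vertices, together with a starting flow and base, from which every run makes $\Omega(n^4)$ node-pushes and some run makes $\Omega(n^5)$. With lexicographic tie-breaking, $\mathcal O(n^4)$ basic operations always suffice. Thus the known bound $\mathcal O(n^5)$ is tight, and tie-breaking can improve it by a factor of order $n$ and no more.

**Keywords:** sub-modular flows, push-relabel algorithms, lower bounds.

## 1 Introduction

The push-relabel algorithms of Fujishige and Zhang [4] solve the sub-modular intersection problem with $\mathcal O(n^3)$ pushes, using the lexicographic rule of [5], [6]. Without that rule, Frank and Miklós [2] find a feasible sub-modular flow with $\mathcal O(n^4)$ basic operations, always treating a vertex of highest level. Frasinaru and Olariu [3] instead start from a vertex of lowest level and continue in *bfs* order. They prove a bound of $\mathcal O(n^5)$, and suggest that their approach could lead to an $\mathcal O(n^2|A|)$ algorithm, at least on special networks ($A$ is the arc set).

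We show that the worst case of their algorithm is $\Theta(n^5)$ basic operations under the worst tie-breaking and $\Theta(n^4)$ under the best. Both lower bounds hold on trees, where $n^2|A|<n^3$. As [3] does not prescribe the starting flow and base, we regard them as part of the input. The bound $\Omega(n^4)$ holds even if ties are broken with full knowledge of the instance, and even if the *bfs* is replaced by another traversal or omitted.

Tight examples for several push-relabel rules for ordinary flows are due to Cheriyan and Maheshwari [1]. The idea of saturating a complete bipartite graph in alternate directions comes from Zadeh's examples for augmenting paths [7], which he also made resistant to tie-breaking [8]. Two further difficulties arise here: levels need not be distances, and a single node-push can change many arcs of the bipartite graph.

## 2 Sub-modular flows

Let $G=(V,A)$ be a digraph without multiple arcs, $n=|V|$, and let $f\leqslant g$ be bounds on its arcs. Let $b$ be sub-modular with $b(\varnothing)=b(V)=0$, and let $B(b)$ be its base polyhedron. For $\mathbf x:A\to\mathbb R$, write $\Psi_{\mathbf x}(Z)$ for the net flow entering $Z$. We seek $\mathbf x$ with $f\leqslant\mathbf x\leqslant g$ and $\Psi_{\mathbf x}\leqslant b$.

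The algorithm keeps a vector $f\leqslant \mathbf x\leqslant g$, a base $m\in B(b)$, and a level function $\varphi$, initially zero. The *excess* of $v$ is $e(v)=\Psi_{\mathbf x}(v)-m(v)$, and $v$ is $\Psi$-*larger* if $e(v)>0$. Put

$$\Delta(s,t)=\min\{b(Z)-m(Z):s\in Z,\ t\notin Z\},\qquad T(s)=\{s\}\cup\{t\ne s:\Delta(s,t)>0\}.$$

Thus $T(s)$ is the smallest $m$-tight set containing $s$.

A *push* from $s$ to $t$ requires $e(s)>0$ and $\varphi(t)=\varphi(s)-1$. It moves an amount $\alpha>0$ of excess from $s$ to $t$, and is *neutralizing* if $\alpha=e(s)$. The basic operations are the following.

- An *arc-push* increases $\mathbf x(st)$, or decreases $\mathbf x(ts)$, by the largest $\alpha\leqslant e(s)$ that the bounds allow.
- A *node-push* increases $m(s)$ and decreases $m(t)$ by $\alpha=\min\{e(s),\Delta(s,t)\}$.
- A *lift* increases $\varphi(s)$ by one.

A *treatment* of $s$ makes arc-pushes at $s$ while possible, then node-pushes while possible, and finally lifts $s$ if it is still $\Psi$-larger.

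We use the following facts from [2], [3]. Levels never exceed $n$. On a feasible instance, the algorithm stops only when no $\Psi$-larger vertex remains. At all times,

- (L2) $\varphi(t)\geqslant\varphi(s)-1$ if $\mathbf x(st)<g(st)$ or $\mathbf x(ts)>f(ts)$;
- (L3) $\varphi(t)\geqslant\varphi(s)-1$ if $t\in T(s)$.

A *wave* begins by treating a $\Psi$-larger vertex of lowest level, its *root*. It may then treat vertices that became $\Psi$-larger during the wave, in any order. It ends at the latest with its first lift. A *lowest level run* is an execution consisting of waves.

The algorithm of [3], as described in the text of its Section 4, is a special case. New $\Psi$-larger vertices enter a queue, and a wave ends only with a lift or an empty queue. We call its executions *bfs runs*.

## 3 Preliminaries of the lower bound

Fix a lowest level run. Between two waves, we call the excess of a $\Psi$-larger vertex a *parcel*.

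**Lemma 3.1.** *No push ends at a vertex that held a parcel when the current wave began. Hence parcels may split, but two parcels never merge.*

*Proof.* Let the root have level $\ell$. Levels do not change before the wave ends, so all its pushes end below level $\ell$. No parcel lay below that level. In particular, the wave moves only the excess of its root. □

For an integer $d\geqslant0$, *morning $d$* is the first moment between waves at which no parcel lies below level $d$. The start and the end of the run count as such moments. *Day $d$* is the part of the run between mornings $d$ and $d+1$.

**Lemma 3.2.** *On morning $d$ every parcel lies on level $d$. A vertex holding one receives nothing during day $d$.*

*Proof.* Before morning $d$ all roots have level at most $d-1$, so no vertex is lifted above $d$. During day $d$ all roots have level at most $d$, so all pushes end below level $d$. □

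## 4 The instance

Let $k\geqslant9$. The instance has $n=60015k+4$ vertices. Put

$$M=2k^2,\qquad H=10k,\qquad C=30000k,\qquad N=(n^2+1)M.$$

The run starts from $\mathbf x=0$ and $m=m_0$, where $m_0(z_0)=(n-1)M$ for one vertex $z_0$, and $m_0(v)=-M$ otherwise. So every vertex except $z_0$ starts with a parcel of size $M$.

Besides the arcs of $G$ we specify capacitated *hidden arcs*, which serve only to define

$$b(Z)=m_0(Z)+\text{capacity of the hidden arcs leaving }Z.$$

This function is sub-modular, and $m_0\in B(b)$. We maintain a hidden flow, initially zero, whose net outflow vector is $m-m_0$. Then $b(Z)-m(Z)$ is the residual capacity leaving $Z$. Consequently $\Delta(s,t)$ is the maximum residual flow value from $s$ to $t$, and a node-push sends $\alpha$ from $s$ to $t$ in the hidden network.

A *link* is an arc of $G$ with bounds $-N$ and $N$. A *hidden link* is a pair of opposite hidden arcs of capacity $N$.

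**The core.** The *skeleton* is a path of seven links. Its ends are the *hubs* $h_0,h_1$, and their respective neighbours are the *junctions* $j_0,j_1$. The five links between the junctions form the *bridge*. Each hub $h_\sigma$ is linked to a set $U_\sigma$ of $k$ *leaves*. A hidden arc of capacity $1$ goes from every leaf of $U_0$ to every leaf of $U_1$.

**The chains.** A path of links with $C$ new vertices is attached to each junction.

**The tower.** Take a path $z_0,z_1,\ldots,z_{9k-1}$, where $z_i$ has *height* $i$. Join $z_i$ to $z_{i-1}$ by a link if $i$ is odd, and by a hidden link if $i$ is even. Replace the part between $z_5$ and $z_0$ by $k$ parallel copies, with inner vertices $z_4^a,z_3^a,z_2^a,z_1^a$ for $1\leqslant a\leqslant k$. For $a>a'$, add a hidden arc $z_3^az_3^{a'}$ of capacity $1/k$ and a hidden arc $z_1^az_1^{a'}$ of capacity $1/k^2$. The copies are needed only for Theorem 5.2.

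**The drains.** A *drain of level $\ell$* is an arc of $G$ from a hub to $z_{\ell-1}$, with lower bound zero. It is *open* while unsaturated and *closed* otherwise. Put $\lambda_r=k+8r$. There are the following drains.

| Drain | Hub | Level | Upper bound |
|---|---|---|---|
| $D_r$, $0\leqslant r<k$ | $h_{r\bmod2}$ | $\lambda_r$ | $50000M$ |
| $D'_r$, $0\leqslant r<k$ | $h_{r\bmod2}$ | $\lambda_r+3$ | $5000M$ |
| $D_k$ | $h_{k\bmod2}$ | $\lambda_k$ | $N$ |

Ignoring directions, $G$ is a forest. Indeed, the core and the chains form a tree, the links of the tower form a forest, and the drains end in different components of that forest.

The construction works as follows. Both chains feed the core at a nearly constant rate. An open drain holds its own side down, while the other side must rise to send its excess over the bridge. So the two sets of leaves repeatedly overtake each other. The small drain $D'_{r-1}$ fixes the level of the receiving hub before this happens. Each overtaking then creates $\Omega(k^2)$ parcels, which descend the tower separately.

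From now on, fix an arbitrary lowest level run on this instance. By Lemma 3.1, no excess ever exceeds $M$.

**Lemma 4.1.** *The instance is feasible, the run is finite, and $z_0$ stays on level $0$. The ends of a link, hidden or not, always differ in level by at most one. A push between them is neutralizing.*

*Proof.* Every initial parcel can be routed to $z_0$ along links, hidden links and $D_k$, because $(n-1)M\leqslant N$. This makes all excesses zero and proves feasibility.

During the run the excesses sum to zero, and only that of $z_0$ can be negative. So $z_0$ is never lifted.

The sum $\sum_v\varphi(v)e(v)$ is non-negative and starts at zero. A lift raises it by at most $M$, and a push of $\alpha$ lowers it by $\alpha$. The total amount pushed is therefore at most $n^2M$. All amounts are multiples of $1/k^2$, so the run is finite.

The net flow on a hidden link is the change of $m$ at its upper end, which meets no other hidden arc. Hence every link, hidden or not, retains residual capacity at least $M$ in both directions. The last two assertions follow, using (L2) and (L3). □

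**Lemma 4.2.** *(i) A tower vertex of height $i$ has level at most $i$. From its first push on it has level $i$, and it pushes only to height $i-1$.*

*(ii) The flow on a drain never decreases. A drain of level $\ell$ is used only when its hub has level $\ell$. While it is open, its hub has level at most $\ell$.*

*Proof.* The upper bound in (i) follows from Lemma 4.1. We prove the rest of (i) by induction on time. By Lemma 3.1, a vertex other than $z_0$ receives nothing before its own first push.

Suppose that $v$, of height $i$, pushes to $t$. If $t$ were a hub, it would have pushed to $v$ earlier, when $v$ already had level $i$. Then $\varphi(t)\geqslant i+1$, which is impossible. So $t$ is a tower vertex of height at least $i-1$. By induction its level equals its height. Since $\varphi(t)=\varphi(v)-1\leqslant i-1$, we obtain (i).

Part (ii) follows from (i) and (L2). □

**Lemma 4.3.** *While $D_r$ is open, no drain of level above $\lambda_r$ is used. While $D'_r$ is open, no drain of level above $\lambda_{r+1}$ is used. The drains $D_0,\ldots,D_{k-1}$ all close, in this order.*

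*Proof.* The levels of the hubs differ by at most $7$. While $D_r$ is open, its hub has level at most $\lambda_r$ and the other hub has level at most $\lambda_r+7$. The next drain at the other hub has level $\lambda_r+8$.

While $D'_r$ is open, these bounds become $\lambda_r+3$ and $\lambda_r+10$. The first drain above $D_{r+1}$ has level $\lambda_r+11$.

Finally, the chains hold $60000kM$, whereas the drains other than $D_k$ have total capacity $55000kM$. So $D_k$ is used, and the last assertion follows from the first. □

## 5 Complexity

The drain $D_k$ never closes. Hence the core and the tower stay on levels at most $9k+8<H$, and the chains stay below level $H+C$. By Lemma 3.2, the run is over on morning $H+C$.

Call day $d$ *late* if $H\leqslant d<H+C$. On the morning of a late day, all parcels lie on the chains.

The initial parcel of a chain vertex is *fresh* until it first leaves its chain. A day is *full* if a fresh parcel leaves each of the two chains. A late day is *good* if both it and the next day are full, and no skeleton vertex is lifted during it. The other late days are *bad*.

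**Lemma 5.1.** *(i) At most one fresh parcel leaves a chain in a day. At most $2M$ passes through the drains in a late day.*

*(ii) There are at most $120k$ bad days.*

*(iii) At both ends of a good day, all parcels are fresh and have size $M$. During that day, the net flow from each chain into its junction is $M$.*

*Proof.* Of the parcels lying on a chain in the morning, only the one nearest the core can leave it that day. By Lemma 3.2, the others cannot enter the vertex which that parcel occupied. This proves (i).

For each chain, fresh parcels therefore leave on $C$ of the $H+C$ days. So at most $2H$ of these days are not full. The skeleton has at most $8(H-1)$ lifts. The number of bad days is thus at most
$$2H+(2H+1)+8(H-1)\leqslant12H=120k.$$

A fresh parcel moves whole, and by Lemma 3.1 it never passes other excess on its chain, nor is passed by it. Excess that has returned from the core therefore lies nearer the core than every fresh parcel. On the morning of a full day the nearest parcel is fresh, so all parcels on the chain are fresh. This proves (iii). □

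**Lemma 5.2.** *(i) On the morning of a good day, each junction $j$ satisfies*
$$\varphi(j)=\min_{D\text{ open}}\bigl(\text{level of }D+\text{skeleton distance from }j\text{ to the hub of }D\bigr).$$

*(ii) If some $D'_q$ with $q<r$ is open on that morning, then $D_r$ receives at most $3M/2$ during the day.*

*Proof.* The core has no excess at either end of the day, and skeleton levels are constant during it. The net amount passing from one hub to the other through the leaves is at most $k^2=M/2$.

(i) Lemmas 4.1 and 4.2 give the inequality $\leqslant$. Let $X$ be the set of skeleton vertices reachable from $j$ along skeleton links carrying positive net flow during the day. The set $X$ receives a net amount of at least $M$ from the chains and the rest of the skeleton. It loses at most $M/2$ to the leaves. Hence a drain at a hub in $X$ is used. That hub is on the level of the drain, and levels fall by one along each link of the path from $j$ to it. This gives equality.

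(ii) Suppose that $D_r$ is used. Its hub has level $\lambda_r$, so $D'_q$ belongs to the other hub, whose level is at most $\lambda_r-5$. The junction on the side of $D_r$ has level at least $\lambda_r-1$, and the other junction has level at most $\lambda_r-4$. So no positive net flow crosses the bridge towards $D_r$. Thus $D_r$ receives at most $M$ from its chain and $M/2$ through the leaves. □

For $1\leqslant r<k$, *epoch $r$* consists of the operations after $D_{r-1}$ closes, up to and including the push that closes $D_r$. By Lemma 4.3, $D'_{r-1}$ and $D_r$ are unused when it begins. Only these two drains and $D'_{r-2}$, if it exists, can be used during it.

An epoch is *quiet* if it begins after morning $H$ and meets at most $2400$ bad days.

**Lemma 5.3.** *For at least $k/2$ values of $r$, epochs $r-1$ and $r$ are both quiet.*

*Proof.* Before morning $H$, the drains receive at most the initial excess of the core and of $2H$ fresh parcels. This is $(2k+8+2H)M\leqslant23kM$. So at most $23k/50000$ epochs begin before that morning.

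Every later epoch meets at least $25000$ days, by Lemma 5.1(i). A day therefore meets at most two of them, and at most $2\cdot120k/2400=k/10$ of them fail to be quiet.

In all, at most $k/9$ epochs are not quiet. Of the $k-2$ consecutive pairs, at least $k-2-2k/9\geqslant k/2$ remain. □

**Lemma 5.4.** *A quiet epoch $r$ contains the morning of a good day on which $D'_{r-1}$ is open. It also contains the morning of a good day on which $D_r$ is the lowest open drain.*

*Proof.* Let $I$ be the initial part of the epoch during which $D'_{r-2}$ or $D'_{r-1}$ is open. A good day contained in $I$ sends $2M$ through the drains. By Lemma 5.2(ii), at least $M/2$ of this enters these two drains. So there are at most $20000$ such days, and $I$ meets at most $20000+2400+2$ days.

The epoch meets at least $25000$ days. More than $2400$ of them miss $I$, so one of these is good. Its morning proves the second assertion.

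In particular, $D'_{r-1}$ receives all its $5000M$ within the epoch. This takes at least $2500$ days. All but the first begin within the epoch while $D'_{r-1}$ is open, and one of them is good. □

Call a morning of the second kind *settled*.

For the next two lemmas, suppose that epochs $r-1$ and $r$ are quiet, and put $\lambda=\lambda_r$. Let $h$, $j$ and $W$ be the hub, the junction and the set of leaves on the side of $D_r$. Let $U$ be the other set of leaves. For $u\in U$ and $w\in W$, write $1-\xi(u,w)$ for the residual capacity from $u$ to $w$ of the hidden arc joining them. Thus $0\leqslant\xi\leqslant1$.

Let $\tau_0$ be the end of the wave that closes $D'_{r-1}$, and let $\tau_1$ be a settled morning of epoch $r$.

**Lemma 5.5.** *(i) At $\tau_0$ we have $\xi=0$, every parcel outside the tower has size $M$, and $U$ lies on levels at most $\lambda-4$.*

*(ii) From $\tau_0$ to $\tau_1$ we have $\varphi(h)=\lambda$ and $\varphi(j)=\lambda+1$. The drain $D_r$ stays open, and no other drain is used.*

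*(iii) At $\tau_1$ all parcels are on the chains, and $U$ lies on levels at least $\lambda+4$.*

*Proof.* (i) Consider a settled morning of epoch $r-1$. Lemma 5.2 gives $\varphi(j)=\lambda-2$, so $W$ lies on levels at least $\lambda-4$. Since $D_{r-1}$ is open, $U$ lies on levels at most $\lambda-7$. By (L3) there is no residual capacity from $W$ to $U$, that is, $\xi=0$.

On that morning all parcels are fresh, so the total flow on the drains is a multiple of $M$. The drains below $D_{r-1}$ are closed and those above it are unused. Hence the residual capacity of every drain is a multiple of $M$.

While $\xi=0$, a node-push between leaves can only go from $U$ to $W$. While $D'_{r-1}$ is open, $U$ lies on levels at most $\lambda-4$, so no such push is possible. Until $\tau_0$, therefore, parcels outside the tower move whole. The wave closing $D'_{r-1}$ carries its parcel into the tower and lifts no leaf.

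(ii) All drains below $D'_{r-1}$ are closed when epoch $r$ begins. On the first morning given by Lemma 5.4, Lemma 5.2 yields
$$\varphi(j)=\min\{(\lambda-5)+6,\ \lambda+1\}=\lambda+1.$$
From then on, as long as $D_r$ is open, $\lambda+1\leqslant\varphi(j)\leqslant\varphi(h)+1\leqslant\lambda+1$. The assertion about the other drains follows from Lemma 4.3.

(iii) At $\tau_1$ all parcels are fresh. By Lemma 5.2, the junction on the side of $U$ has level $\lambda+6$. □

**Lemma 5.6.** *Between $\tau_0$ and $\tau_1$, at least $k(k-4)/5$ distinct parcels, each of size at least $1$, pass whole through $D_r$.*

*Proof.* Put $y(u)=\sum_{w\in W}\xi(u,w)$ and $y(w)=\sum_{u\in U}\xi(u,w)$. A node-push into $u\in U$ lowers $y(u)$, so it requires $y(u)>0$. Likewise, a node-push from $w\in W$ requires $y(w)>0$. By (L3),
$$\xi(u,w)=1\quad\text{whenever}\quad\varphi(w)\leqslant\varphi(u)-2.\tag{5.1}$$

The leaves of $W$ lie on levels $\lambda-1$, $\lambda$ and $\lambda+1$. Call a leaf of $U\cup W$ *low* if its level is at most $\lambda$. A low leaf of $W$ has no arc-push. Any other leaf of $W$ gives all its excess to $h$ before node-pushes are considered.

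The hub $h$ cannot push to $j$. All arc-pushes are neutralizing, so outside the tower a parcel can split only through node-pushes between leaves. Call a treatment of a leaf of $U$ *working* if it makes a node-push.

*First period: until a leaf of $U$ reaches level $\lambda+2$.* We show by induction that every node-push between leaves goes from $U$ to $W$.

Suppose that this has held so far. The total amount sent to $W$ by node-pushes is at most $k^2<M$, so no parcel arriving in $U$ has been used up. Every working treatment therefore ends with a lift, which ends its wave. Such a treatment takes place on level at least $\lambda$. Consequently:

- (a) every low leaf of $U$, except possibly the one being treated, has $y=0$;
- (b) between waves, every low leaf of $W$ with $y>0$ holds a parcel.

The next node-push between leaves ends at a low leaf $t$, and $t\in W$ by (a). Suppose that it starts at $w\in W$. Then $w$ is low, $\varphi(t)=\lambda-1$ and $y(w)>0$. So some $u\in U$ has $y(u)>0$, and its level is $\lambda+1$ by (a). Now (5.1) gives $y(t)>0$. The current wave has had no working treatment, so $t$ held a parcel when it began, by (b). This contradicts Lemma 3.1 and completes the induction.

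After a working treatment on level $\ell\in\{\lambda,\lambda+1\}$, every leaf of $W$ below level $\ell$ has $y>0$, by (5.1). It holds a parcel for as long as it is low. Hence there is no second working treatment on level $\ell$, and the first period has at most two working treatments.

At the end of this period, every low leaf of $W$ holds a parcel, again by (5.1) and (b).

*Second period: the remaining time until $\tau_1$.* No node-push ends at a low leaf. Indeed, the low leaves of $U$ have $y=0$, those of $W$ hold parcels, and only a node-push to a low leaf could change either fact.

A leaf of $U$ above level $\lambda+2$ has $y=k$ by (5.1), so it cannot make a node-push. Thus every node-push between leaves goes from a leaf of $U$ on level $\lambda+2$ to a leaf on level $\lambda+1$.

Its end can lie in $U$ only if it is the leaf $u^*$ that worked on level $\lambda$ in the first period, if there is one. Such a push leaves a *small* parcel, of size at most $k$, at $u^*$. This parcel cannot move until $u^*$ is lifted. Indeed, the hub of $U$ now has level at least $\lambda+1$, and no low leaf can receive a node-push. Hence at most one treatment pushes to $u^*$.

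Every other parcel visiting $U$ retains at least $M-k^2-k>0$. The small parcel stays in one piece, apart from what it gives to $W$. So at most one working treatment ends without a lift.

*Counting the parcels.* Call a leaf of $U$ *exceptional* if it worked in the first period, pushed to $u^*$, or had a working treatment without a lift. There are at most four such leaves.

Let $u$ be any other leaf of $U$. Since $y(u)=k$ at $\tau_1$, it has a working treatment. The first one starts with $y(u)=0$ on level $\lambda+2$ and ends with a lift. By (5.1), it sends exactly $k$ to $W$. Afterwards $y(u)$ remains $k$.

Suppose that $F$ non-exceptional leaves worked before $u$. Their rows of $\xi$ consist of ones. The rows of the remaining non-exceptional leaves other than $u$ consist of zeros. Both before and after the treatment of $u$, therefore,
$$F\leqslant y(w)\leqslant F+5\qquad(w\in W).$$
Each leaf of $W$ receives at most $5$, so at least $k/5$ leaves receive something. The lift of $u$ ends the wave and leaves a new parcel on each of them. Their sizes are integers, because all amounts outside the tower are integers.

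These parcels never merge, by Lemma 3.1. They can move only within $W\cup\{h\}$ or through $D_r$, and they do so whole. All have left the core by $\tau_1$. □

We can now prove the lower bounds.

**Theorem 5.1.** *For every sufficiently large $n$, there is a feasible instance on an oriented tree with $n$ vertices, together with a starting pair $(\mathbf x,m)$, from which every lowest level run makes $\Omega(n^4)$ node-pushes. All data are integers bounded by a polynomial in $n$.*

*Proof.* Lemmas 5.3 and 5.6 give at least $k^2(k-4)/10$ parcels that descend the tower separately. Each enters at height at least $k+15$. It makes a node-push at every even height from there down to $6$, hence at least $k/2$ node-pushes. The total is at least $k^3(k-4)/20$.

Multiplying all data by $k^2$ makes them integral. For other values of $n$, add vertices with $m_0=0$ and no hidden arcs. Finally, complete the forest to a tree using arcs with $f=g=0$. These additions take part in no operation. □

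**Theorem 5.2.** *On the same instance and from the same start, some bfs run makes $\Omega(n^5)$ node-pushes.*

*Proof.* We use the unscaled data, and specify only the choices made at heights $5$, $4$ and $2$.

The vertices of heights $4$ and $3$ form one component of the hidden network, and those of heights $2$ and $1$ form another. Let $\gamma$ be $1/k$ for the first and $1/k^2$ for the second. In each component we maintain an order of the $k$ copies. The residual capacity from any later copy to any earlier one is $\gamma$, and in the opposite direction it is zero. Initially the order $1,\ldots,k$ has this property.

Suppose that copy $a'$ immediately precedes copy $a$. The maximum residual flow from the upper vertex of $a$ to the lower vertex of $a'$ is $\gamma$, since no copy lies between them. A node-push of this amount swaps the two copies. Thus a treatment of the upper vertex of $a$, with excess at least $k\gamma$, can move $a$ to the front by successive swaps. It can then push the remainder, at least $\gamma$, along its own hidden link.

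Each parcel counted in Lemma 5.6 descends the tower in one *bfs* wave. At $z_5$, send it to the copy that is last in the upper order, and move that copy to the front. Every vertex of height $3$ receives at least $1/k$ and passes it to height $2$.

When a vertex of height $2$ is treated, move its copy to the front of the lower order. Every copy is first at some moment of the wave, so every pair is swapped at least once. The wave therefore makes at least $\binom k2$ node-pushes.

Send all other excess at heights $4$ and $2$ directly along the hidden links, which preserves both orders. The total is at least $\binom k2k^2(k-4)/10=\Omega(n^5)$. □

Theorem 5.2 matches the bound $\mathcal O(n^5)$ of [3]. To match Theorem 5.1, fix an order of $V$ and let every node-push go to the first eligible vertex. This is the lexicographic rule. In the next proof, the count of non-neutralizing node-pushes is the standard argument for this rule ([2], [4]).

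**Theorem 5.3.** *On every instance and from every start, a bfs run with the lexicographic rule makes $\mathcal O(n^4)$ basic operations.*

*Proof.* Let $\mu(u)$ be the first vertex of $T(u)$ on level $\varphi(u)-1$, or $\infty$ if there is none. We claim that $\mu(u)$ does not decrease while $\varphi(u)$ is fixed. By (L3), lifting another vertex cannot decrease it.

Suppose that a node-push from $s$ to $t$ adds to $T(u)$ a vertex $v$ of level $\varphi(u)-1$. Refer to the sets before the push. The set $T(u)$ ceases to be tight, so $t\in T(u)$. The set $T(u)\cup T(s)$ remains tight, so $v\in T(s)$. By (L3),
$$\varphi(t)\geqslant\varphi(u)-1=\varphi(v)\geqslant\varphi(s)-1=\varphi(t).$$
Hence $\mu(u)\leqslant t\leqslant v$, which proves the claim.

A non-neutralizing node-push removes $t$ from $T(s)$ and so increases $\mu(s)$. There are thus $\mathcal O(n^3)$ such pushes. There are also $\mathcal O(n|A|)=\mathcal O(n^3)$ non-neutralizing arc-pushes, because a vertex must rise between two saturations of the same arc in the same direction.

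Only a non-neutralizing push can increase the number of $\Psi$-larger vertices, and then only by one. A *bfs* wave without a lift decreases this number by one. Since there are at most $n^2$ lifts, there are $\mathcal O(n^3)$ waves.

A *bfs* wave treats vertices in non-increasing order of level, and so treats each at most once. It therefore makes at most $n$ neutralizing pushes. □

## 6 Conclusions

The analysis in [3] is tight for the algorithm as stated. The lexicographic rule lowers its worst case from $\Theta(n^5)$ to $\Theta(n^4)$ basic operations. No other tie-breaking, and no other traversal within a wave, lowers it further. In particular, lowest level runs cannot guarantee $\mathcal O(n^2|A|)$ operations from arbitrary starts on any class of networks containing the oriented trees.

The cause is Lemma 3.1. The lowest level rule never reunites excess that a lift has left scattered, so $\Omega(n^3)$ parcels travel the same long path separately.

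Our lower bounds concern the treatments of Section 2: pushes have maximal amounts, arc-pushes precede node-pushes, and only treated vertices are lifted. They do not address variants that change these conventions or compute a special starting pair.
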